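\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Partition as a Catalyst in Every Norm:\\ Hashing and Communication Bounds for Inner Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Norm-range partition improves locality sensitive hashing (LSH) for maximum inner product search (MIPS) by letting each part of a dataset use a smaller normalization factor. We ask how far partitioning can go when the items are bounded in an arbitrary norm on $\R^d$ and the queries in its dual. Without partition, John's theorem gives a Euclidean normalization factor of $\sqrt d$. Dividing the item-query pairs into $2^t$ cells, $t\le d$, gives $O(d\log d/t)$ for every norm and $\tilde O(\sqrt{d/t})$ for every unconditional norm. The second bound is optimal up to logarithmic factors when $d^{1/3}\le t\le 10^{-5}d$. In this range, at a fixed pair of thresholds, the best asymmetric LSH with collision probability $p_1\ge 6^{-t}$ has exponent $1-\tilde\Theta(\sqrt{t/d})$ in the worst unconditional norm. We do not bound the time to evaluate the hash functions.

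For a small constant additive error, two parties can estimate the inner product in every norm with $\tilde O(d^{2/3})$ bits, and some norms need $\Omega(\sqrt d)$ bits. For unconditional norms the worst case is $\tilde\Theta(d^{1/3})$. Every Boolean matrix of approximate rank $r$ therefore has randomized communication complexity $\tilde O(r^{2/3})$. We also construct Boolean matrices that need $\Omega(r^{1/3})$ bits. The previous bounds known to us were $O(r)$ and $\Omega(r^{1/4})$.
\end{abstract}

\section{Introduction}
In maximum inner product search (MIPS) we store a set $\mathcal S\subset\R^d$ of $n$ items, and a query $q$ asks for an exact or approximate solution of
\begin{equation}
\arg\max_{x\in\mathcal S}\ip{x}{q}.
\end{equation}
LSH based algorithms \citep{sl14,sl15,ns15} divide the items by a normalization factor, transform items and queries, and apply a hash family for Euclidean or angular similarity. The normalization factor is the largest Euclidean norm of an item. \citet{yan18} showed that the query exponents of these algorithms increase with this factor. Their norm-range partition lowers it by splitting the dataset and normalizing each part separately.

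The Euclidean factor can still be far larger than every inner product that occurs. The factor one would like to use is the largest value of $|\ip{x}{q}|$ over the possible items and queries. After division by this value, the items lie in the unit ball of some norm and the queries lie in the dual ball. If all the vectors are nonnegative, the norm can be taken \emph{unconditional}, that is, invariant under sign changes of the coordinates. Returning to Euclidean geometry costs a factor of up to $\sqrt d$ \citep{john48}. This paper asks how much of that loss a partition can recover.

The same normalization appears in communication complexity. \citet{abf23} asked how many bits two parties need to estimate $\ip{x}{q}$ when $x$ and $q$ lie in dual unit balls. For constant error they showed that $O(\log d)$ bits suffice if the norm is unconditional and also invariant under permutations. For an arbitrary norm, the best upper bound known to us is the trivial $O(d)$. The lower bound of \citet{kr11} gives $\Omega(d^{1/6})$. The counterexample of \citet{cms20} to the log-approximate-rank conjecture gives $\Omega(d^{1/4})$, and $\Omega(d^{1/5})$ for unconditional norms.

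We give two partition techniques. \emph{Net partition} applies to every norm and attains the factor $O(d\log d/t)$ with $2^t$ cells, for $t\le d$. \emph{Entry-range partition} applies to unconditional norms. It groups the entries of a vector by magnitude, much as norm-range partition groups the items, and attains $\tilde O(\sqrt{d/t})$. Any Euclidean MIPS algorithm can then be run inside the cells.

We also prove lower bounds. For $d^{1/3}\le t\le10^{-5}d$, entry-range partition is optimal up to logarithmic factors. Combined with Simple-LSH it attains the best value of $1-\rho$, again up to logarithmic factors, among all asymmetric hash families with $p_1\ge6^{-t}$. Both statements concern the worst unconditional norm, and the second holds at a fixed pair of thresholds.

Table~\ref{tab} lists the results for communication. Its last row concerns Boolean matrices of approximate rank $r$. For exact rank, \citet{lovett16} proved a deterministic bound of $O(\sqrt r\log r)$. For approximate rank, \citet{gs21} proved the same bound for quantum protocols, while their classical bound in terms of $r$ alone is $O(r)$. To our knowledge, ours is the first sublinear classical bound. We determine the exponent only in the second row of the table. A gap remains in the other two.

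\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Previous} & \multicolumn{2}{c}{This paper}\\
& lower & upper & lower & upper\\
\midrule
All norms on $\R^d$ & $d^{1/4}$ & $d$ & $d^{1/2}$ & $(d\log d)^{2/3}$\\
Unconditional norms on $\R^d$ & $d^{1/5}$ & $d$ & $d^{1/3}$ & $d^{1/3}\log^2 d$\\
Boolean matrices of approximate rank $r$ & $r^{1/4}$ & $r$ & $r^{1/3}$ & $(r\log r)^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Worst-case randomized communication, up to constant factors. In the first two rows the additive error is a sufficiently small constant.}\label{tab}
\end{table}

\textbf{Notations}: $\|\cdot\|$ is a norm on $\R^d$, $d\ge2$, with unit ball $\B$ and dual ball $\B^*=\{q:\ip{x}{q}\le1\text{ for all }x\in\B\}$. The Euclidean norm is $\|\cdot\|_2$, and $|x|$ is the vector of absolute values. The letter $t$ denotes a positive integer, $0<\varepsilon\le1$, and $\log$ has base $2$. All unspecified constants are absolute, and a tilde hides powers of a logarithm.

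\section{LSH based MIPS in General Norms}
We use the asymmetric form of LSH introduced by \citet{sl14}.

\begin{definition}
(Asymmetric LSH) Let $0<S\le1$, $0<c<1$ and $0<p_2<p_1<1$. An $(S,cS,p_1,p_2)$-LSH is a random pair of functions, $h$ on $\B$ and $g$ on $\B^*$, such that
\begin{itemize}
\item $\mathbb P[h(x)=g(q)]\ge p_1$ whenever $\ip xq\ge S$,
\item $\mathbb P[h(x)=g(q)]\le p_2$ whenever $\ip xq\le cS$.
\end{itemize}
Its exponent is $\rho=\ln p_1/\ln p_2$.
\end{definition}

The usual index needs at least about $1/p_1$ hash tables. Exponents must therefore be compared under a lower bound on $p_1$. We use $p_1\ge6^{-t}$, where $t$ is at most of order $\log n$ in applications.

\begin{definition}
(Partition) A partition with normalization factor $M$ is a decomposition of $\B\times\B^*$ into disjoint cells $\mathcal X_j\times\mathcal Q_j$, together with maps $P_j,Q_j$ into a Euclidean space, such that on cell $j$
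\[
\ip{P_j(x)}{Q_j(q)}=\ip xq,\qquad \|P_j(x)\|_2\le M,\qquad \|Q_j(q)\|_2\le1 .
\]
\end{definition}

By rescaling, only the product of the two length bounds matters, and always $M\ge1$. John's theorem gives a single cell with $M\le\sqrt d$. Norm-range partition splits only the items. Here the queries are split as well, so an item may belong to several cells.

\subsection{Simple-LSH on a Partition}
Running Simple-LSH \citep{ns15} inside a random cell turns a partition into a hash family.

\begin{lemma}\label{lem:lsh}
A partition with at most $2^t$ cells and normalization factor $M$ gives, for all $S$ and $c$, an $(S,cS,p_1,p_2)$-LSH with $p_1\ge6^{-t}$ and $\rho\le1-\frac{(1-c)S}{12M}$.
\end{lemma}

\begin{proof}
Pad $P_j(x)/(2M)$ and $Q_j(q)$ to unit length, using a different extra coordinate for each. A sign random projection \citep{charikar02} gives the two vectors the same bit with probability $\phi(\ip xq)$, where
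\begin{equation}\label{eq:phi}
\phi(s)=1-\frac1\pi\cos^{-1}\frac{s}{2M},\qquad \phi(s)\in\Big[\frac13,\frac23\Big],\qquad \phi'(s)\ge\frac1{2\pi M}\qquad(|s|\le1).
\end{equation}
Choose one of the $w\le2^t$ cells uniformly. Hash $x$ by $t$ independent projections if $x\in\mathcal X_j$, and hash $q$ by the same projections if $q\in\mathcal Q_j$. All other items get one dummy value and all other queries get another. The collision probability is $\phi(\ip xq)^t/w$. Hence $p_1>p_2\ge6^{-t}$ and $\ln(p_1/p_2)\ge t(1-c)S/(2\pi M)$. The claim follows from $1-\rho=\ln(p_1/p_2)/\ln(1/p_2)$ and $2\pi\ln6<12$.
\end{proof}

\subsection{Inner Product Estimation}
Alice holds $x\in\B$ and Bob holds $q\in\B^*$. They share random coins. Let $R_\varepsilon$ be the least worst-case number of bits they must exchange so that the transcript and the coins determine, with probability at least $2/3$, a number within $\varepsilon$ of $\ip xq$. Recall that once the coins are fixed, the inputs that produce a given transcript form a rectangle, that is, a product set.

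For a Boolean matrix $f$, let $R(f)$ be its public-coin communication complexity with error probability $1/3$. Its approximate rank is the least rank of a real matrix whose entries are within $1/3$ of those of $f$.

\section{Net Partition}
In this section we assign both the item and the query to a nearby center and hash the residuals. Recentering is familiar from data-dependent hashing \citep{ar15}. The point here is that a single Euclidean structure makes both residuals short.

This follows from two classical results. Let $w(K)=\E\sup_{x\in K}\ip xG$, where $G$ is a standard Gaussian vector.
\begin{itemize}
\item For every norm on $\R^d$ there is an invertible matrix $T$ with $w(T\B)\,w(T^{-\top}\B^*)=O(d\log d)$. This is the $\ell$-position estimate of \citet{ft79} and Pisier; see \citet{pisier89}.
\item If $K$ contains $N$ points at pairwise Euclidean distance at least $r$, then $\ln N=O(w(K)^2/r^2)$. This is Sudakov's inequality; see \citet{pisier89}.
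\end{itemize}
Combining the two to bound covering numbers is standard in convex geometry. We add the application to inner products.

\begin{theorem}\label{thm:net}
For every norm on $\R^d$ and every $t$, there is a partition with at most $2^t$ cells and normalization factor $5+O(d\log d/t)$. It is the product of a partition of $\B$ and a partition of $\B^*$. Consequently, for $t\le d$ and all $S,c$, there is an LSH with $p_1\ge6^{-t}$ and $\rho\le1-\Omega\big((1-c)S\,t/(d\log d)\big)$.
\end{theorem}

\begin{proof}
Multiply $T$ by a scalar so that both widths are $O(\sqrt{d\log d})$. Put $r^2=Cd\log d/t$ with $C$ large. By Sudakov's inequality, maximal $r$-separated subsets of $T\B$ and of $T^{-\top}\B^*$ have at most $2^{t/2}$ points each. By maximality, each $x\in\B$ can be assigned a center $x_0\in\B$, and each $q\in\B^*$ a center $q_0\in\B^*$, with
\[
\|T(x-x_0)\|_2\le r,\qquad\|T^{-\top}(q-q_0)\|_2\le r .
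\]
A cell consists of the pairs with given centers $(x_0,q_0)$. On this cell define
\begin{equation}
P(x)=\big[\,T(x-x_0);\ \ip{x-x_0}{q_0};\ 1\,\big],\qquad
Q(q)=\big[\,T^{-\top}(q-q_0);\ 1;\ \ip{x_0}{q}\,\big].
\end{equation}
Then
\[
\ip{P(x)}{Q(q)}=\ip{x-x_0}{q-q_0}+\ip{x-x_0}{q_0}+\ip{x_0}{q}=\ip xq .
\]
Both squared lengths are at most $r^2+5$. Lemma~\ref{lem:lsh} gives the last statement.
\end{proof}

Theorem~\ref{thm:net} improves on John's theorem once $t$ exceeds a constant multiple of $\sqrt d\log d$. Euclidean estimation costs the square of the normalization factor, so it pays to take $t$ well above this threshold.

\begin{theorem}\label{thm:comm}
Every norm on $\R^d$ satisfies $R_\varepsilon=O\big((d\log d/\varepsilon)^{2/3}+\varepsilon^{-2}\big)$.
\end{theorem}

\begin{proof}
The parties announce their centers in Theorem~\ref{thm:net}, using at most $t+2$ bits. Let $M$ be the normalization factor. Alice sends $O(M^2/\varepsilon^2)$ sign random projections of her padded vector. By Chebyshev's inequality, Bob can estimate $\phi(\ip xq)$ within $\varepsilon/(4\pi M)$ with probability $2/3$. By \eqref{eq:phi} this determines $\ip xq$ within $\varepsilon/2$. He announces the result to precision $\varepsilon/2$. The total cost is $O\big(t+\varepsilon^{-2}+(d\log d)^2/(t\varepsilon)^2\big)$. Take $t=\lceil(d\log d/\varepsilon)^{2/3}\rceil$.
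\end{proof}

\begin{corollary}\label{cor:rank}
Every Boolean matrix $f$ of approximate rank $r\ge2$ satisfies $R(f)=O((r\log r)^{2/3})$.
\end{corollary}

\begin{proof}
Let $A$ be an approximating matrix of rank $r$, and write $\frac34A_{ij}=\ip{x_i}{q_j}$ in $\R^r$. The $q_j$ span $\R^r$, so $\|z\|=\max_j|\ip z{q_j}|$ is a norm. For this norm $x_i\in\B$ and $q_j\in\B^*$. The inner product is at least $1/2$ where $f=1$ and at most $1/4$ where $f=0$. Apply Theorem~\ref{thm:comm} with $\varepsilon=1/10$.
\end{proof}

\section{Entry-range Partition}
In this section the norm is unconditional. We first build a partition with a smaller normalization factor. We then give a shorter estimation protocol and discuss which costs the results measure.

\subsection{The Entry-range Partition Technique}
We start with the diagonal scaling of \citet{loz69}. Let $u$ maximize $\prod_iu_i$ over the nonnegative vectors of $\B$. All $u_i$ are positive, and first-order optimality gives $\sum_i|x_i|/u_i\le d$ for every $x\in\B$. Put $x_i'=x_i/u_i$ and $q_i'=du_iq_i$. Both balls are invariant under sign changes, so all $x\in\B$ and $q\in\B^*$ satisfy
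\begin{equation}\label{eq:loz}
\ip xq=\frac1d\sum_ix_i'q_i',\qquad \sum_i|x_i'|\le d,\qquad\sum_i|q_i'|\le d,\qquad\sum_i|x_i'q_i'|\le d .
\end{equation}

The coordinates where $|x_i'q_i'|$ is small can be handled with a small normalization factor. There are few other coordinates, but neither party knows which they are. Finding a small intersection of two large sets is expensive in general. It is cheap here because \eqref{eq:loz} holds for \emph{every} item and query, and not only for the pair at hand.

\begin{lemma}\label{lem:int}
Let $\mathcal F,\mathcal G$ be families of subsets of $\{1,\dots,d\}$ with $|A\cap B|\le k$ for all $A\in\mathcal F$ and $B\in\mathcal G$, where $k\ge1$. If Alice holds $A\in\mathcal F$ and Bob holds $B\in\mathcal G$, Algorithm~\ref{alg:int} outputs $A\cap B$ using $O(k\log^2d)$ bits.
\end{lemma}

\begin{algorithm}[h]
\caption{Entry-range Partition: Finding an Intersection}\label{alg:int}
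\begin{algorithmic}[1]
\STATE Set $I=\emptyset$. After each announcement, delete from $\mathcal F$ and $\mathcal G$ the sets that contradict the announced membership facts.
\LOOP
\STATE Let $\Delta$ consist of the sets contained both in a member of $\mathcal F$ and in a member of $\mathcal G$.
\IF{some $i\notin I$ lies in more than a quarter of the sets of $\Delta$}
\STATE For the least such $i$, both parties announce whether they hold it. If both do, add $i$ to $I$.
\ELSIF{some party holds an $i$ whose announcement would leave at most $3|\Delta|/4$ sets in $\Delta$}
\STATE That party (Alice, if both can) announces the least such $i$.
\ELSE
\STATE Output $I$ and stop.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The proof is in the supplementary material. The algorithm is modeled on the clique versus independent set protocol of \citet{yannakakis91}, which is the case $k=1$. A bound of the same order for deciding whether $A\cap B$ is empty follows from \citet{ls93}. We need the whole intersection.

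\begin{theorem}\label{thm:entry}
For every unconditional norm on $\R^d$ and every $t\le d$, there is a partition with at most $2^t$ cells and normalization factor $O\big(\sqrt{d\log^3d/t}\big)$. Consequently, for all $S,c$, there is an LSH with $p_1\ge6^{-t}$ and $\rho\le1-\Omega\big((1-c)S\sqrt{t/(d\log^3d)}\big)$.
\end{theorem}

\begin{proof}
Let $k=\lfloor t/(C\log^3d)\rfloor$ with $C$ large. If $k=0$, John's theorem suffices. Otherwise put $\lambda=d/k\ge1$. Round each $x_i'$ toward zero to a multiple $\hat x_i$ of $1/d$, so that every nonzero $|\hat x_i|$ lies in $[1/d,d]$. For each integer $a$ with $|a|\le\lceil\log d\rceil$, define
\[
A_a=\{i:|\hat x_i|\ge2^a\},\qquad B_a=\{i:|q_i'|>\lambda2^{-a}\}.
\]
Every $i\in A_a\cap B_a$ has $|x_i'q_i'|>\lambda$. By \eqref{eq:loz}, $|A_a\cap B_a|\le k$ for all items and queries.

The parties use Lemma~\ref{lem:int} for each $a$ to find $J=\bigcup_a(A_a\cap B_a)$. Alice then announces $\hat x_i$ for $i\in J$. This deterministic protocol uses $O(k\log^3d)$ bits, which is at most $t$ when $C$ is large. Its transcripts are the cells.

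On a cell, $J$ and $(\hat x_i)_{i\in J}$ are fixed. For $i\notin J$ and each $a$, put
\[
P^0_{i,a}=\frac{2^{-a/2}\,\hat x_i}{\sqrt d}\,\mathbf 1\big[2^a\le|\hat x_i|<2^{a+1}\big],\qquad
Q^0_{i,a}=\frac{2^{a/2}\,q_i'}{\sqrt d}\,\mathbf 1[i\notin B_a],
\]
and define
\begin{equation}
P(x)=\big[\,P^0;\ x'-\hat x;\ 1\,\big],\qquad Q(q)=\Big[\,Q^0;\ \frac{q'}{d};\ \frac1d\sum_{i\in J}\hat x_iq_i'\,\Big].
\end{equation}
If $i\notin J$ and $2^a\le|\hat x_i|<2^{a+1}$, then $i\in A_a$, and hence $i\notin B_a$. Thus $\ip{P^0}{Q^0}=\frac1d\sum_{i\notin J}\hat x_iq_i'$, and it follows that $\ip{P(x)}{Q(q)}=\ip xq$.

For the lengths, \eqref{eq:loz} gives
\[
\|P^0\|_2^2\le\frac2d\sum_i|\hat x_i|\le2,\qquad
\|Q^0\|_2^2\le\frac1d\sum_{i:\,q_i'\ne0}(q_i')^2\sum_{a:\,2^a\le\lambda/|q_i'|}2^a\le2\lambda .
\]
Each of the other four blocks has length at most $1$. Therefore $\|P(x)\|_2\le2$ and $\|Q(q)\|_2\le2\sqrt\lambda$, and the normalization factor is $4\sqrt{d/k}$. Lemma~\ref{lem:lsh} gives the last statement.
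\end{proof}

\subsection{Estimation by Sampling}
Using Theorem~\ref{thm:entry} in the proof of Theorem~\ref{thm:comm} would give $\tilde O(\sqrt d)$ bits for constant error. Sampling coordinates does better.

\begin{theorem}\label{thm:ucomm}
Every unconditional norm on $\R^d$ satisfies $R_\varepsilon=O\big(d^{1/3}\varepsilon^{-4/3}\log^2(d/\varepsilon)\big)$.
\end{theorem}

\begin{proof}
Let $H=(\varepsilon^2d)^{1/3}$, $A=\{i:|x_i'|>H\}$ and $B=\{i:|q_i'|>H\}$. Split $\frac1d\sum_ix_i'q_i'$ into three sums, over $i\notin B$, over $i\in B\setminus A$, and over $i\in A\cap B$. Each sum lies in $[-1,1]$.

For the first sum, Alice picks $i$ with probability $|x_i'|/d$, and picks nothing with the remaining probability. She sends $i$ and $\mathrm{sign}(x_i')$. Bob computes $\mathrm{sign}(x_i')\,q_i'\,\mathbf 1[i\notin B]$, or $0$ if nothing was picked. This estimator is unbiased, and its second moment is at most $\frac Hd\sum_i|x_i'q_i'|\le H$. The average of $\lceil96H/\varepsilon^2\rceil$ samples has error at most $\varepsilon/4$ with probability at least $5/6$. The second sum is estimated in the same way, with Bob sampling from $B$ and Alice discarding the indices in $A$.

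For the third sum, \eqref{eq:loz} gives $|A\cap B|\le d/H^2$ for all items and queries. The parties find $A\cap B$ by Lemma~\ref{lem:int}. Alice sends these entries of $x'$ to precision $\varepsilon/8$, which by \eqref{eq:loz} changes the sum by at most $\varepsilon/8$.

Finally, the three estimates are clipped to $[-1,1]$ and announced to precision $\varepsilon/8$. The total error is at most $\varepsilon$ with probability at least $2/3$. The cost follows from $H/\varepsilon^2=d/H^2=d^{1/3}\varepsilon^{-4/3}$.
\end{proof}

\subsection{Practical Considerations}
Both partitions preserve inner products exactly and do not depend on $S$ or $c$. Scores from different cells can therefore be compared directly. Our bounds count cells, collision probabilities and bits. They do not count the work needed to find the centers or to maintain $\Delta$, which depends on how the norm is given and may be exponential. We make no claim about running time.

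\section{Lower Bound Results}
Known hard distributions cannot be used directly, because their supports contain pairs whose inner product is far above the relevant scale. We keep only a random sample of the items and queries. The sample is small enough to avoid these pairs and large enough to remain hard. The sampled queries then define the norm.

Let $\mu,\nu$ be distributions on finite sets, let $W(x,y)$ be a real function, and let $U,V\subset[-1,1]^K$ be finite. Define
\[
\val(\mu,\nu)=\max_{\alpha,\beta}\ \E_{x\sim\mu,\,y\sim\nu}\,W(x,y)\ip{\alpha(x)}{\beta(y)},
\]
where $\alpha$ takes values in $U$ and $\beta$ in $V$. Write $\hat\mu,\hat\nu$ for the empirical distributions of independent samples $x_1,\dots,x_N\sim\mu$ and $y_1,\dots,y_N\sim\nu$.

\begin{lemma}\label{lem:sample}
If $\E_{\mu\times\nu}W^2\le\sigma^2$, then $\E\,\val(\hat\mu,\hat\nu)\le\val(\mu,\nu)+6K^{3/2}\sigma/\sqrt N$.
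\end{lemma}

This is a variant of the cut norm sampling theorem of \citet{afkk03}, and we prove it in the supplementary material. We also use the fact that the average of a function $\omega$ over the $N^2$ sampled pairs has variance at most $2\,\E\omega^2/N$.

\subsection{Unconditional Norms}
The hard task is to make disjoint sparse sets collide more often than independent ones. It goes back to the disjointness bound of \citet{bfs86}. Hypercontractive inequalities such as the next one are a standard tool for hashing lower bounds; see \citet{ak20} for biased bits. Its proof is also in the supplementary material.

\begin{lemma}\label{lem:hyper}
Let $0<\theta\le1/24$, and let $\mu$ on $\{0,1\}^D$ have independent coordinates of mean $\theta$. Let $\pi$ be the coupling of $\mu$ with itself in which the coordinate pairs are independent and never equal $(1,1)$. Then $\pi(A\times B)\le(\mu(A)\mu(B))^{1-2\theta}$ for all $A,B\subset\{0,1\}^D$.
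\end{lemma}

\begin{theorem}\label{thm:ulow}
There are constants $c_0,\varepsilon_0\in(0,1)$ with the following property. For all large $d$ and all $t$ with $d^{1/3}\le t\le10^{-5}d$, there is an unconditional norm on $\R^d$ for which:
\begin{enumerate}
\item every $(\frac12,\frac{c_0}2,p_1,p_2)$-LSH with $p_1\ge6^{-t}$ has $\rho\ge1-O(\sqrt{t/d})$;
\item every partition with at most $2^t$ cells has normalization factor $\Omega(\sqrt{d/t})$;
\item if $t=\lceil d^{1/3}\rceil$, then $R_{\varepsilon_0}=\Omega(d^{1/3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=d-1$, $\tau=2t$ and $\theta=\sqrt{32\tau/D}\le1/24$. Take $\mu=\nu$ and $\pi$ from Lemma~\ref{lem:hyper}. Let $\omega$ be the density of $\pi$ with respect to $\mu\times\mu$, set to zero when $x$ or $y$ has more than $4\theta D$ ones. Then $\omega$ is supported on disjoint pairs. Markov's inequality gives $\E\omega\ge1/2$, and
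\[
\omega\le(1-\theta)^{-8\theta D}\le e^{512\tau}.
\]

Let $\Gamma=e^{24\theta\tau}\le e^\tau$, $W=\omega-\Gamma$ and $K=\lceil e^{4\tau}\rceil$. Let $U=V$ be the standard basis of $\R^K$. Then $\alpha,\beta$ are hash functions with $K$ buckets, and $\ip{\alpha(x)}{\beta(y)}$ indicates a collision. Treating $z\ge e^{-12\tau}$ and $z<e^{-12\tau}$ separately shows that
\[
z^{1-2\theta}\le\Gamma z+e^{-11\tau}\qquad(0\le z\le1).
\]
Lemma~\ref{lem:hyper}, applied to each bucket, now gives $\val(\mu,\nu)\le Ke^{-11\tau}$.

\emph{The sample.} Take $N=\lceil e^{C_1\tau}\rceil$ with $C_1$ large. By Lemma~\ref{lem:sample}, $\E\,\val(\hat\mu,\hat\nu)\le e^{-5\tau}$. The value is nonnegative, since the two sides may use different buckets. Under $\mu\times\mu$, the variable $\ip xy$ is binomial with mean $32\tau$. It is below $16\tau$ with probability at most $e^{-4\tau}$. For $\Lambda\ge192\tau$, it exceeds $\Lambda$ with probability at most $2^{-\Lambda}$. Let $\Lambda=C_2\tau$, with $C_2\ge192$ large compared with $C_1$. By the inequalities of Markov and Chebyshev and a union bound, some sample has all of the following properties:
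\begin{itemize}
\item $\val(\hat\mu,\hat\nu)\le e^{-3\tau}$;
\item the average of $\omega$ over the sampled pairs is at least $1/4$;
\item at most an $e^{-3\tau}$ fraction of the pairs have $\ip{x_i}{y_j}<16\tau$;
\item all pairs have $\ip{x_i}{y_j}\le\Lambda$.
\end{itemize}

\emph{The norm.} On $\R\times\R^D$ define the unconditional norm
\[
\|(z_0,z)\|=\max\Big\{|z_0|,\ \|z\|_\infty,\ \max_j\ip{|z|}{y_j}/\Lambda\Big\}.
\]
The items $(1,x_i)$ lie in $\B$, and the queries $\frac12(1,-y_j/\Lambda)$ lie in $\B^*$. Their inner product is $\frac12(1-\ip{x_i}{y_j}/\Lambda)$. It equals $1/2$ on the support of $\omega$. It is at most $c_0/2$ when $\ip{x_i}{y_j}\ge16\tau$, where $c_0=1-16/C_2$.

\emph{Part 1.} Consider an LSH with $p_1\ge6^{-t}\ge e^{-\tau}$. Concatenating independent copies preserves $\rho$, so we may assume $e^{-\tau}\le p_1\le e^{-\tau/2}$. Map the hash values to $K$ buckets independently at random. This lowers no collision probability and raises none by more than $1/K$. Averaging over all the randomness gives
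\[
\frac{p_1}4-\Gamma\big(p_2+e^{-4\tau}+e^{-3\tau}\big)\le\val(\hat\mu,\hat\nu)\le e^{-3\tau}.
\]
For large $d$ this implies $\Gamma p_2\ge p_1/4-3e^{-2\tau}\ge p_1/8$. Hence
\[
1-\rho=\frac{\ln(p_1/p_2)}{\ln(1/p_2)}\le\frac{24\theta\tau+\ln8}{\tau/2}=O\big(\sqrt{t/d}+1/t\big).
\]
This is $O(\sqrt{t/d})$ because $t\ge d^{1/3}$.

\emph{Part 2.} Combine Part 1 with Lemma~\ref{lem:lsh}.

\emph{Part 3.} Let $\varepsilon_0=(1-c_0)/5$, and take an estimation protocol padded to exactly $b$ bits. Draw its coins and a uniformly random transcript. Let $x$ and $q$ collide if both are consistent with that transcript and its output exceeds $(1+c_0)/4$. This is an LSH with $p_1=\frac232^{-b}$ and $p_2=\frac132^{-b}$, so $1-\rho\ge1/(b+2)$. Either $b\ge t$, or Part 1 applies and gives $b+2=\Omega(\sqrt{d/t})$. In both cases $b=\Omega(d^{1/3})$.
\end{proof}

\subsection{General Norms}
For general norms we start from weakly correlated signs. Let $\pi_\gamma$ be the law of $(x,y)\in\{\pm1\}^d\times\{\pm1\}^d$ whose coordinate pairs are independent, with uniform marginals and correlation $\gamma$. \citet{hlps19} proved that, for every protocol with $b$ bits, the relative entropy of the transcript under $\pi_\gamma$ with respect to the transcript under $\pi_0$ is at most $\gamma^2b$. By Pinsker's inequality, the two acceptance probabilities differ by at most $\gamma\sqrt{b/2}$.

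\begin{theorem}\label{thm:glow}
There is a constant $\varepsilon_1>0$ such that, for all large $d$, some norm on $\R^d$ has $R_{\varepsilon_1}=\Omega(\sqrt d)$.
\end{theorem}

\begin{proof}
Let $\gamma=d^{-1/4}$, and let $\mu=\nu$ be uniform on $\{\pm1\}^d$. The density of $\pi_\gamma$ with respect to $\pi_0$ is at most $e^{\gamma\ip xy}$. Let $\omega$ be this density restricted to $\gamma d/2\le\ip xy\le2\gamma d$. Then $\omega\le e^{2\sqrt d}$, and $\E\omega=1-o(1)$ by Chebyshev's inequality. Put $W=\omega-1$.

Let $b=\lfloor\sqrt d/100\rfloor$ and $K=2^b$. Consider deterministic protocols in which the parties alternately send one bit, for $b$ bits in total, and accept if the last bit is $1$. Represent a party's strategy by the indicator vector of the accepting transcripts consistent with it. Let $U$ and $V$ be the sets of these vectors for Alice and Bob. A pair of maps $\alpha,\beta$ is then a protocol, and $\ip{\alpha(x)}{\beta(y)}$ indicates acceptance. Hence $\val(\mu,\nu)\le\gamma\sqrt{b/2}<0.08$.

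Take $N=\lceil e^{C_1\sqrt d}\rceil$ with $C_1$ large. Lemma~\ref{lem:sample} gives $\E\,\val(\hat\mu,\hat\nu)\le0.09$. The value is nonnegative, so it is below $1/4$ with probability at least $0.6$. Let $\Lambda=C_2\gamma d$, with $C_2$ large compared with $C_1$. With probability $1-o(1)$:
\begin{itemize}
\item the average of $\omega$ over the sampled pairs is at least $0.99$;
\item at most a $0.01$ fraction of the pairs have $\ip{x_i}{y_j}>\gamma d/4$;
\item all pairs have $|\ip{x_i}{y_j}|\le\Lambda$, because $2N^2e^{-\Lambda^2/(2d)}=o(1)$.
\end{itemize}
Fix a sample with all four properties, and set $\|z\|=\max\{\|z\|_\infty,\ \max_j|\ip z{y_j}|/\Lambda\}$. Then $x_i\in\B$ and $y_j/\Lambda\in\B^*$.

An estimate with error $\varepsilon_1=1/(10C_2)$ gives a test that accepts with probability at least $2/3$ on the support of $\omega$, and at most $1/3$ when $\ip{x_i}{y_j}\le\gamma d/4$. For some fixing of the coins, its value is at least $0.99\cdot\frac23-\frac13-0.01>\frac14$. The test can be put in alternating form with $2R_{\varepsilon_1}+2$ bits. Therefore $2R_{\varepsilon_1}+2>b$.
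\end{proof}

\subsection{Boolean Matrices}
The same method gives a lower bound to accompany Corollary~\ref{cor:rank}. Following \citet{cms20}, we use a union of disjoint equality tests and an entropy argument. Sampling makes the tests disjoint while keeping the inputs short. \citet{cgs21} obtained a cubic gap for parity decision trees and left its communication analogue open.

\begin{theorem}\label{thm:bool}
For all large $m$, there is a Boolean matrix $f$ of approximate rank $O(m^3)$ with $R(f)=\Omega(m)$.
\end{theorem}

\begin{proof}
Let $s=2^m$, and let $\mu=\nu$ be uniform on $\{1,\dots,s\}^m$. Let $a(x,y)$ count the coordinates in which $x$ and $y$ agree. Take $W=1-(4s/m)\,a$, $K=1$ and $U=V=\{0,1\}$, so that $\val$ is a maximum over rectangles. Since $\E a^2\le m/s+m^2/s^2$, we have $\E W^2=O(s)$.

Suppose that $A$ and $B$ both have measure at least $e^{-m/8}$. Let $u_l$ and $v_l$ be the laws of coordinate $l$ of a uniform element of $A$ and of $B$. By subadditivity of entropy and Pinsker's inequality, the total variation distance of $u_l$ from uniform is at most $1/4$ on average over $l$. The same holds for $v_l$. Moreover,
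\[
s\sum_zu_l(z)v_l(z)\ge\Big(\sum_z\min\{u_l(z),v_l(z)\}\Big)^2=\big(1-d_{\mathrm{TV}}(u_l,v_l)\big)^2 .
\]
By convexity, the right side is at least $1/4$ on average. Thus $W$ has nonpositive mean on $A\times B$. Every other rectangle has measure below $e^{-m/8}$, and $W\le1$. Hence $\val(\mu,\nu)\le e^{-m/8}$.

Take $N=\lceil s^{3/2}\rceil$. Lemma~\ref{lem:sample} gives $\E\,\val(\hat\mu,\hat\nu)\le e^{-m/8}+O(s^{-1/4})=O(e^{-m/8})$. Call a sampled row bad if it agrees with some sampled column in at least two coordinates. A given row is bad with probability at most $Nm^2/s^2=o(1)$. By Markov's inequality, there is a sample in which $\val(\hat\mu,\hat\nu)=O(e^{-m/8})$, the average of $(4s/m)a$ is at most $16$, and at most half of the rows are bad. Delete the bad rows. On what remains, $f=a$ is Boolean.

Consider a protocol for $f$ with $b$ bits and error probability $0.01$. Weight each remaining pair by the probability that the output is $0$, and give the deleted pairs weight zero. The average of $W$ times this weight, over all sampled pairs, is at least
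\[
0.99\Big(\frac12-\frac{4m}s\Big)-0.01\cdot16\ge0.3 .
\]
For fixed coins, the pairs with output $0$ form at most $2^b$ disjoint rectangles. Thus $0.3\le2^b\cdot O(e^{-m/8})$. Reducing the error probability from $1/3$ to $0.01$ costs a constant factor, so $R(f)=\Omega(m)$.

For the approximate rank, let $L=100m^2$. Choose independent uniform vectors $\xi_{l,z}\in\{\pm1\}^L$ for $l\le m$ and $z\le s$. The matrix with entries $\frac1L\sum_l\ip{\xi_{l,x(l)}}{\xi_{l,y(l)}}$ has rank at most $mL$. Each entry differs from $a(x,y)$ by $1/L$ times a sum of at most $mL$ independent signs. By Hoeffding's inequality, the difference exceeds $1/3$ in absolute value with probability at most $2e^{-L/(18m)}<N^{-2}$. A union bound completes the proof.
\end{proof}

\section{Conclusion}
We studied how much a partition can reduce the Euclidean normalization factor when items and queries are bounded in dual norms. For unconditional norms we determined, up to logarithmic factors and in the stated ranges, the worst-case normalization factor, LSH exponent and communication cost. For arbitrary norms we obtained a sublinear protocol, and with it a sublinear bound on randomized communication in terms of approximate rank. The general case is not settled. We do not know whether the factor $\tilde O(\sqrt{d/t})$ is attainable in every norm, or where the worst-case communication lies between $d^{1/2}$ and $d^{2/3}$.

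\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{Proof of Lemma~\ref{lem:int}}
The family $\Delta$ is closed under taking subsets and never grows. It always contains the empty set, because the true inputs are never deleted. Initially $|\Delta|\le(d+1)^k$.

\textbf{Cost}. In the first branch, either $i$ joins $I$, or all sets containing $i$ leave $\Delta$. The former happens at most $k$ times, since $I\subset A\cap B$. In the latter case, and in the second branch, $|\Delta|$ is multiplied by at most $3/4$. There are therefore $O(k\log d)$ rounds. Each uses $O(\log d)$ bits, including the two bits by which the parties say whether they can use the second branch.

\textbf{Correctness}. Suppose that the first branch does not apply and that some $i\in(A\cap B)\setminus I$ exists. Let $\Delta_A$ consist of the sets $Z\in\Delta$ for which $Z\cup\{i\}$ is contained in a member of $\mathcal F$. This is what $\Delta$ becomes if Alice announces $i$. Define $\Delta_B$ in the same way for Bob. Then
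\[
|\Delta_A\cap\Delta_B|=\big|\{Z\in\Delta:Z\cup\{i\}\in\Delta\}\big|=2\,\big|\{Z\in\Delta:i\in Z\}\big|\le\frac{|\Delta|}2 .
\]
Hence $|\Delta_A|+|\Delta_B|\le3|\Delta|/2$, and the second branch applies. So the algorithm stops only when $I=A\cap B$. \qed

\section{Proof of Lemma~\ref{lem:sample}}
We use the vector contraction inequality of \citet{maurer16}. If $\psi:\R^K\to\R$ is $L$-Lipschitz for the Euclidean norm, and $u_{\alpha,j}\in\R^K$ with $\alpha$ ranging over a finite set, then independent uniform signs $\eta_j,\eta_{jl}$ satisfy
\[
\E\max_\alpha\sum_j\eta_j\psi(u_{\alpha,j})\le\sqrt2\,L\;\E\max_\alpha\sum_{j,l}\eta_{jl}\,(u_{\alpha,j})_l .
\]

Fix any distribution $\mu'$ on the first set. Put $u_\alpha(y)=\E_{x\sim\mu'}W(x,y)\alpha(x)$ and $\psi(u)=\max_{v\in V}\ip uv$. The function $\psi$ is $\sqrt K$-Lipschitz. For every distribution $\nu'$ we have $\val(\mu',\nu')=\max_\alpha\E_{y\sim\nu'}\psi(u_\alpha(y))$. Symmetrization and contraction give
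\begin{align*}
\E\,\val(\mu',\hat\nu)-\val(\mu',\nu)
&\le\frac2N\,\E\max_\alpha\sum_j\eta_j\psi(u_\alpha(y_j))\\
&\le\frac{2\sqrt{2K}}N\sum_{l=1}^K\E_{x\sim\mu'}\,\E\Big|\sum_j\eta_{jl}W(x,y_j)\Big|\\
&\le\frac{3K^{3/2}}{\sqrt N}\big(\E_{\mu'\times\nu}W^2\big)^{1/2}.
\end{align*}
The second line uses $|\alpha(x)_l|\le1$, and the third uses the Cauchy--Schwarz inequality.

Apply this conditionally on $\hat\mu$, with $\mu'=\hat\mu$. By Jensen's inequality, the expected loss is at most $3K^{3/2}\sigma/\sqrt N$. The same argument with the two sides exchanged bounds $\E\,\val(\hat\mu,\nu)-\val(\mu,\nu)$ by the same amount. \qed

\section{Proof of Lemma~\ref{lem:hyper}}
Let $1/r=1-2\theta$. We show that all nonnegative $f,g$ satisfy
\begin{equation}\label{eq:hyper}
\E_\pi f(x)g(y)\le(\E_\mu f^r)^{1/r}(\E_\mu g^r)^{1/r}.
\end{equation}
The lemma is the case of indicator functions.

\textbf{One coordinate}. We may assume $\E f=\E g=1$. Put $u=f(1)-1$ and $v=g(1)-1$. A direct computation gives
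\[
\E_\pi fg=1-\frac{\theta^2uv}{(1-\theta)^2}.
\]
The right side of \eqref{eq:hyper} is at least $1$, so by symmetry it remains to treat $u>0>v\ge-1$.

Let $\chi(z)=(1+z)\ln(1+z)-z$, which is nonnegative for $z\ge-1$. We have $\E f\ln f=\E\chi(f-1)\ge\theta\chi(u)$, and likewise $\E g\ln g\ge\theta\chi(v)$. Young's inequality and the bound $\chi(v)\ge v^2/2$ give
\[
u|v|\le\chi(u)+e^{|v|}-1-|v|\le\chi(u)+(e-2)v^2\le\tfrac32\big(\chi(u)+\chi(v)\big).
\]
Since $(1-\theta)^2\ge3/4$, it follows that
\[
\ln\E_\pi fg\le2\theta\,(\E f\ln f+\E g\ln g).
\]
Jensen's inequality for the probability measure $f\mu$ gives $\frac1r\ln\E f^r\ge(1-\frac1r)\,\E f\ln f=2\theta\,\E f\ln f$. The same holds for $g$, which proves \eqref{eq:hyper} for $D=1$.

\textbf{Induction}. Fix all coordinates but the first and apply the case $D=1$. This bounds $\E_\pi fg$ by $\E_\pi FG$, where $F=(\E_{x_1}f^r)^{1/r}$ and $G=(\E_{y_1}g^r)^{1/r}$ depend on $D-1$ coordinates. Since $\E F^r=\E f^r$ and $\E G^r=\E g^r$, the induction hypothesis gives \eqref{eq:hyper}. \qed

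\end{document}
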